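\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Geometric Identification for SPO+ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Mou, Liu, Xu and Zhang proved that, for centrally symmetric costs, the
Smart Predict-then-Optimize surrogate (SPO+) identifies the mean cost, up to
directions that cannot affect a decision, if and only if a strict crossing
condition holds. We prove their theorem at full strength from the fact that a
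maximum is at least one of its terms. The SPO+ loss is a maximum over
decisions. Evaluating it at the optimal decision for the reflected cost bounds
the risk below by a constant, and the theorem is the equality case of this
bound. The proof needs no excess-risk identity, no subgradients, and no
convexity. The same inequality proves the selection-balanced and contextual
versions. A separate elementary estimate shows that strict crossing holds as
soon as the support contains a neighborhood of the origin.
\end{abstract}

\section{Introduction}

In predict-then-optimize learning, a model reports a cost vector and a solver
turns the report into a decision. The SPO+ loss of \citet{EG22} is a standard
training criterion for such models. Many reports lead to the same decision, so
one may ask when minimizing the SPO+ risk recovers the mean cost itself. The
main theorem of \citet[Theorem~5.2]{Xu26} settles this for centrally symmetric
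costs. Recovery holds exactly when every relevant shift of the cost has a
positive chance of making the previously chosen decision suboptimal.

Their proof shows by a subgradient argument that the mean is a minimizer. It
then computes the excess risk of any other report and determines when that
excess vanishes. We show that neither calculation is needed.

Their one-dimensional example illustrates the shorter route. Let the feasible
set be $[-1/2,1/2]$ and let $c$ be uniform on $[1,2]$. The loss of a report
$\theta$ is $\max\{0,c-2\theta\}$. Keeping only the first term bounds the risk
below by $0$. Equality holds when that term is almost surely the larger one,
so the minimizers form the ray $[1,\infty)$. In general we want a term of the
maximum whose \emph{expectation} is free of $\theta$. Reflecting the cost
through its center of symmetry supplies one.

This note contributes the following.
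\begin{itemize}
\item \textbf{A one-inequality proof.} Theorem~\ref{thm:main} is the
identification theorem, in both directions and under its original hypotheses.
Atoms, ties, and lower-dimensional feasible sets need no separate treatment.
\item \textbf{An explicit crossing neighborhood.} Theorem~\ref{thm:support}
weakens the full-support condition of \citet[Theorem~6.1]{Xu26}. A triangle
inequality takes the place of their appeal to Berge's maximum theorem.
\item \textbf{Extensions with the same proof.} Theorems~\ref{thm:balance}
and~\ref{thm:context} recover their identification results for asymmetric laws
and for measurable predictors.
\end{itemize}

\section{Related work}

\paragraph{Consistency and identification for SPO+.}
\citet{EG22} proved that the mean is the unique minimizer under symmetry,
continuity, and full-dimensionality assumptions. Their excess-risk identity is
restated by \citet[Theorem~1]{LG21}, who go on to prove calibration bounds.
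\citet{Im25} and \citet{Tan26} give sufficient conditions for the consistency
of robust variants. The strict crossing condition and the three identification
theorems proved here are due to \citet{Xu26}, whose argument is the closest to
ours. Remark~\ref{rem:compare} compares the two.

\paragraph{Lower bounds for max-type losses.}
\citet{Dalle22} point out that SPO+ is a structured support vector machine
loss. For such losses on a finite label set, \citet{NRB22} express the minimal
risk as a maximum over couplings of the label distribution with itself. Our
bound is the analogue of the easy half of that duality, for the coupling of a
cost with its reflection. Reading minimizers off a tight bound is ordinary
complementary slackness. The same pairing appears in the textbook proof that a
median minimizes absolute deviation, through
$|\theta-a|+|\theta-b|\ge|a-b|$. None of these results is invoked below.

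\section{Problem Setup and Population Risk}

Let $S\subset\R^d$ be a nonempty compact convex set, and write
$W^*(q):=\argmin_{w\in S}q^\top w$. Fix any Borel map $w^*$ with
$w^*(q)\in W^*(q)$ for all $q$. The SPO+ loss of a report $\theta$ at a cost
$c$ is $\max_{w\in S}(c-2\theta)^\top w+2\theta^\top w^*(c)-c^\top w^*(c)$.
With all terms placed under the maximum, it reads
\begin{equation}
  \ell(\theta,c)=\max_{w\in S}\,(2\theta-c)^\top\bigl(w^*(c)-w\bigr).
  \label{eq:loss}
\end{equation}
The maximizers in \eqref{eq:loss} are, by definition, the points of
$W^*(2\theta-c)$. For a random cost $c$, the risk is
$R(\theta):=\E[\ell(\theta,c)]$.

Let $L:=\operatorname{span}(S-S)$ and $N:=L^\perp$, and let $P_L$ project
orthogonally onto $L$. A vector in $N$ gives all feasible decisions the same
cost, so $W^*(q)$ depends only on $P_Lq$.

\begin{assumption}[Symmetry and a first moment]
\label{ass:sym}
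We have $\E\|c\|<\infty$, and for some $\bar c\in\R^d$ the reflected cost
$c^\circ:=2\bar c-c$ has the same law as $c$.
\end{assumption}

Necessarily $\bar c=\E[c]$. Every term in \eqref{eq:loss} is bounded in
absolute value by $\operatorname{diam}(S)(2\|\theta\|+\|c\|)$, so the
expectations below are finite.

\section{Strict Crossing as an Equality Case}

\begin{definition}[Strict crossing; \citealp{Xu26}]
Strict crossing (SC) holds if
\[
  \Pr\{w^*(c)\notin W^*(c+2\Delta)\}>0
  \qquad\text{for all }\Delta\in L\setminus\{0\}.
\]
\end{definition}

\begin{theorem}[Identification; \citealp{Xu26}, Theorem~5.2]
\label{thm:main}
Under Assumption~\ref{ass:sym}, $\argmin R=\bar c+N$ if and only if SC holds.
\end{theorem}

\begin{proof}
Put $u:=w^*(c)$ and $v:=w^*(c^\circ)$. By symmetry, $\E[u]=\E[v]$. Choosing
$w=v$ in \eqref{eq:loss} therefore gives
\begin{equation}
  R(\theta)\ \ge\ \E\bigl[(2\theta-c)^\top(u-v)\bigr]
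  \ =\ \E\bigl[c^\top(v-u)\bigr],
  \label{eq:bound}
\end{equation}
with equality exactly when $v$ almost surely attains the maximum, that is,
when $v\in W^*(2\theta-c)$ a.s. The last expression is free of $\theta$, and
equality holds at $\theta=\bar c$ because $v\in W^*(c^\circ)$. So the
minimizers of $R$ are the equality cases. Since
$2(\bar c+\Delta)-c=c^\circ+2\Delta$ and $c^\circ$ has the law of $c$,
\begin{equation}
  \bar c+\Delta\in\argmin R
  \quad\Longleftrightarrow\quad
  w^*(c)\in W^*(c+2\Delta)\ \text{ a.s.}
  \label{eq:set}
\end{equation}
The condition on the right holds at $\Delta=0$ and depends only on
$P_L\Delta$. Its solution set is thus $N$ exactly when it fails for every
nonzero $\Delta\in L$, which is SC.
\end{proof}

\begin{remark}[What is inherited and what is removed]
\label{rem:compare}
The proof of \citet{Xu26} combines three auxiliary results:
\begin{enumerate}
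\item optimality of $\bar c$, from the subdifferential of the support function
of $S$ (their Proposition~3.2);
\item a formula for $R(\bar c+\Delta)-R(\bar c)$, found by subtracting two
losses, reflecting the support-function terms but not the linear term, and
regrouping (their Lemma~A.1);
\item invariance of the loss along $N$ (their Section~3 and Proposition~C.1).
\end{enumerate}
The first and third can be deduced from the second, so the leanest form of the
earlier argument is to derive that formula and then study its zeros. The proof
above uses none of the three. It never subtracts two risks, and it also gives
the minimum value $\E[c^\top(v-u)]$.

The two arguments are closely related. The affine minorant behind
\eqref{eq:bound} is the one that \citet{Xu26} reach by subdifferential
calculus in step~1, where they use it only to show that $\bar c$ is optimal.
Its slack is the suboptimality of $v$ at the cost $c^\circ+2\Delta$, a
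quantity that appears in their proof of selection-balanced identification.
Averaging the slack recovers step~2. Our observation is that this minorant is
simply one term of \eqref{eq:loss}. Its equality case is then visible without
calculation and is already the whole theorem.
\end{remark}

\section{Geometry of the Crossing Event}

The next criterion for SC involves neither symmetry nor moments. It includes
the case, treated by \citet[Theorem~6.1]{Xu26}, in which the support of $P_Lc$
is all of $L$.

\begin{theorem}[Support near the origin gives strict crossing]
\label{thm:support}
If the support of $P_Lc$ contains a neighborhood of $0$ in $L$, then SC holds.
\end{theorem}

\begin{proof}[Proof idea]
Two nearly opposite costs in $L$ cannot share an optimal decision. If $P_Lc$
is close to $-t\Delta$, then $P_Lc$ and $P_Lc+2t\Delta$ form such a pair.
Appendix~\ref{app:support} gives the complete proof, with an explicit radius.
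\end{proof}

\paragraph{Asymmetric laws.}
The bound \eqref{eq:bound} uses symmetry only through $\E[u]=\E[v]$. This is
the selection-balance condition of \citet{Xu26}.

\begin{theorem}[Selection balance; \citealp{Xu26}, Theorem~8.8]
\label{thm:balance}
Let $\E\|c\|<\infty$, $\bar c:=\E[c]$, and $c^\circ:=2\bar c-c$. Suppose that
$\E[w^*(c)]=\E[w^*(c^\circ)]$. Then $\argmin R=\bar c+N$ if and only if SC
holds for the law of $c^\circ$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the equality $\E[u]=\E[v]$ is now a
hypothesis. The only other use of symmetry was to replace $c^\circ$ by $c$ in
\eqref{eq:set}. Omit that replacement.
\end{proof}

\section{Discussion, limitations, and conclusion}

A single competing decision, the optimizer of the reflected cost, determines
the minimal SPO+ risk and every report that attains it. The earlier proof was
not long, and the gain here is the removal of its intermediate results. The
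identification statements themselves are unchanged. We do not revisit the
growth rates or the experiments of \citet{Xu26}, and all results concern the
population risk.

\appendix

\section{Proof of the Support Criterion}
\label{app:support}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
The width $\omega(q):=\max_{s,s'\in S}q^\top(s-s')$ depends only on $P_Lq$ and
is a norm on $L$. Fix $\Delta\in L\setminus\{0\}$, and choose $t\in(0,1]$ such
that $-t\Delta$ lies in the support of $P_Lc$.

Suppose that $w$ is optimal for both $c$ and $c+2\Delta$. It is then optimal
for their convex combination $c+2t\Delta$. Hence
$(c+t\Delta\pm t\Delta)^\top(s-w)\ge0$ for all $s\in S$, so
\[
  t\,|\Delta^\top(s-w)|\le(c+t\Delta)^\top(s-w)\le\omega(c+t\Delta).
\]
The triangle inequality gives $t\,\omega(\Delta)\le2\,\omega(c+t\Delta)$.
Therefore $w^*(c)\notin W^*(c+2\Delta)$ whenever
$\omega(P_Lc+t\Delta)<t\,\omega(\Delta)/2$. This event says that $P_Lc$ lies
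in an open ball around a point of its support, so it has positive probability.
\end{proof}

\section{Contextual Prediction}

Let $X$ be a feature with values in a standard Borel space, and let $C$ be a
cost with $\E\|C\|<\infty$. Write $K(x,\cdot)$ for the conditional law of $C$
given $X=x$, and $\mu(x)$ for its mean. For measurable $f$ with
$\E\|f(X)\|<\infty$, the risk $\mathcal R(f):=\E[\ell(f(X),C)]$ is finite.

\begin{theorem}[Contextual identification; \citealp{Xu26}, Theorem~F.2]
\label{thm:context}
Suppose that, for almost every $x$, the law $K(x,\cdot)$ is symmetric about
$\mu(x)$ and satisfies SC. Then $\mathcal R(f)\ge\mathcal R(\mu)$ for every
such $f$, with equality if and only if $P_Lf(X)=P_L\mu(X)$ a.s.
\end{theorem}

\begin{proof}
Put $C^\circ:=2\mu(X)-C$, $u:=w^*(C)$, $v:=w^*(C^\circ)$, and
$\Delta:=P_L(f-\mu)$. The pairs $(X,C)$ and $(X,C^\circ)$ have the same law,
so $\E[f(X)^\top(u-v)]=0$. Choosing $w=v$ in \eqref{eq:loss} gives
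$\mathcal R(f)\ge\E[C^\top(v-u)]$, with equality exactly when
$v\in W^*(C^\circ+2\Delta(X))$ a.s. In particular, equality holds for $f=\mu$.
After replacing $(X,C^\circ)$ by $(X,C)$ and conditioning on $X$, the equality
condition becomes
\[
  K\bigl(x,\{c:w^*(c)\notin W^*(c+2\Delta(x))\}\bigr)=0
  \qquad\text{for almost every }x.
\]
By SC, this holds if and only if $\Delta(x)=0$ for almost every $x$.
\end{proof}

\end{document}
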